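# Sparse Initial Estimation in Gaussian Panels: A Signal-Dependent Sample Size for Coordinate Descent, with Matching Low-Degree and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity pursuit with sparsity can begin with one penalized regression per individual. We ask how many periods $T$ this regression needs, and whether the order of the coordinate updates changes the answer. We assume $p$ independent standard Gaussian covariates, Gaussian errors and a minimum-signal condition. We also assume that there are $s=p^{\theta+o(1)}$ nonzero coefficients, $0<\theta<1$, and that the ratio of their largest to smallest magnitude, the number of distinct magnitudes and the signal-to-noise ratio are $p^{o(1)}$. The critical length is $T_*=2s_*\log(p/s)$, where $s_*$ is an explicit function of the magnitudes and the noise level, and can be $o(s)$. In every update order, warm-started coordinate descent on a sufficiently fine grid converges to the oracle estimator when $T\ge(1+\varepsilon)T_*$ for a suitable MCP, and when $T\ge3T_*$ for the usual SCAD. When $T\le(1-\varepsilon)T_*$, estimators of degree at most a small power of $p$ fail. In that range, polynomial-time support recovery would also solve a negatively spiked sparse principal component problem a polynomial factor below its conjectured sample size.

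## 1 Introduction

In a panel with latent groups, each individual supplies few observations, and individuals cannot be pooled until their groups are known. Zhu, Jin and Han (2026) therefore fit a SCAD regression to each individual and cluster the fits. They report that in short panels the result of coordinate descent depends on the update order, and they rank the covariates by marginal correlation (Fan and Lv, 2008) in response. Their theory treats a bounded number of nonzero coefficients and establishes the existence of a good solution. They leave open weaker requirements on the initial estimators and on the relation between dimension and sample size. Two questions follow. How short can the panel be before the computed estimator loses the oracle property? Can a better use of the marginal correlations, or any other efficient method, shorten it further?

Much is known about sufficient sample sizes. For SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), oracle properties of computable solutions were proved by Wang, Liu and Zhang (2014), Loh and Wainwright (2017) and Zhao, Liu and Zhang (2018). For Gaussian designs, their restricted eigenvalue conditions require $T$ to be at least a large multiple of $s\log(p/s)$. The Lasso needs $2s\log(p-s)$ observations for signed support recovery (Wainwright, 2009), and noiseless $\ell_1$ minimization needs about $2s\log(p/s)$ (Donoho and Tanner, 2009), whatever the magnitudes. Unequal magnitudes are known to help successive decoding (Fletcher, Rangan and Goyal, 2012; Joseph and Barron, 2014) and matching pursuit (Wen, Zhang and Yu, 2020). Our $s_*$ is the reciprocal of the minimum signal-to-interference-and-noise ratio of that literature. When $s$, $T$ and $p$ are proportional, Obuchi and Sakata (2019) analyzed SCAD by the replica method, and Vilucchio et al. (2025) proved replica formulas for certain nonconvex global minimizers.

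Less is known about computational necessity. For equal coefficients, Gamarnik and Zadik (2022) gave geometric evidence of hardness when $T$ is below a small multiple of $s\log p$. Bandeira et al. (2022) showed that $(2+\varepsilon)s\log(p/s)$ observations allow approximate recovery, and found the low-degree threshold for detection. Its constant tends to 2 as $\theta\to0$ but is smaller for every $\theta>0$, so it does not locate the recovery threshold. See also Arpino and Venkataramanan (2023). Negatively spiked sparse principal component analysis (Ding et al., 2021) has been reduced to mixtures of regressions (Brennan and Bresler, 2020) and to regression with correlated covariates (Kelner et al., 2024; Buhai, Ding and Tiegel, 2024). We know of no earlier reduction that gives the sharp constant for one regression with independent covariates.

In this paper we obtain matching bounds under the assumptions stated in the abstract. Ordinary pathwise coordinate descent reaches the oracle estimator at a length governed by $s_*$, even where $\ell_1$ methods fail. Below $T_*$ we prove an unconditional low-degree lower bound for estimation. We also give a reduction that turns any constant-factor improvement on $T_*$ into a polynomial-factor improvement for the spiked problem. To our knowledge, both lower bounds are new even for equal coefficients. The idea is that, below $T_*$, most of the relevant marginal correlations are matched by polynomially many irrelevant ones. A hard instance can be hidden among these near ties.

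Section 2 gives the models and Section 3 the procedure. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The proofs are in the Supplementary Material that follows.

## 2 Models

For individuals $i=1,\dots,N$ and periods $t=1,\dots,T$, let
$$Y_{it}=X_{it}^\top\beta_i+e_{it}.$$
The vectors $\beta_i\in\mathbb R^p$ are constant on each of $K_0$ latent groups. Until Corollary 2 we fix one individual and write
$$y=X\beta+e,\qquad X\in\mathbb R^{T\times p}.$$
A correctly pooled group $G$ follows the same model with $|G|T$ in place of $T$.

Let $S$ be the support of $\beta$, let $s=|S|$, and let $b_1\ge\dots\ge b_s>0$ be the nonzero magnitudes. Define the *effective sparsity* and the critical length by
$$s_*=\max_{1\le j\le s}\frac{\sigma^2+b_j^2+\dots+b_s^2}{b_j^2},\qquad T_*=2s_*\log(p/s),$$
where $\sigma^2$ is the error variance. Let $j_*$ attain the maximum. The coefficients of magnitude greater than $b_{j_*}$ form the *head* $\beta^{\rm head}$. Those with magnitudes $b_{j_*},\dots,b_s$ form the *tail*.

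The lower bounds use the *random placement model*. In it the known values $b_1,\dots,b_s$ are put at uniformly random distinct positions.

We also use the *negative spike model*. A set $U\subset\{1,\dots,d\}$ of size $k$ has indicator vector $\xi$. We observe $W\in\mathbb R^{n\times d}$ with independent rows distributed as
$$N(0,\ I_d-\tau\xi\xi^\top/k),\qquad 0<\tau<1,\tag{1}$$
and seek $U$.

## 3 Estimation Procedure

### 3.1 Penalties

The objective is
$$F_\lambda(v)=\frac{\|y-Xv\|^2}{2T}+P_\lambda(v),\qquad P_\lambda(v)=\sum_{j=1}^p p_\lambda(v_j).$$
The function $p_\lambda$ is even and vanishes at zero. For $x>0$,
$$p_\lambda'(x)=\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\}\ \ (\text{SCAD},\ a>2),\qquad p_\lambda'(x)=\Big(\lambda-\frac xa\Big)_+\ \ (\text{MCP},\ a>1).$$
Put $\gamma=1/(a-1)$ for SCAD and $\gamma=1/a$ for MCP. Then $\gamma<1$, and $p_\lambda(x)+\gamma x^2/2$ is convex.

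### 3.2 Initial Estimation

We use pathwise coordinate descent (Breheny and Huang, 2011) on a finite decreasing grid. The grid starts at some $\lambda_0\ge\|X^\top y\|_\infty/T$ and ends at $\lambda_{\rm end}$.

A *sweep* minimizes $F_\lambda$ exactly in each coordinate once. Its order is arbitrary: it may depend on the data and change between sweeps. Start from $v=0$. At each level $\lambda$, sweep until the absolute changes within one sweep sum to at most $\lambda/p$, and pass the result to the next level. After the last level, report $\hat S=\{j:|v_j|>\lambda_{\rm end}\}$.

### 3.3 Clustering

As in Zhu, Jin and Han (2026), the individual estimates are clustered by complete linkage in the $\ell_\infty$-distance.

## 4 Asymptotic Properties

### 4.1 Notation

Limits are taken as $p\to\infty$, and $\|\cdot\|$ is the Euclidean norm. Write $L=\log(p/s)$. The oracle estimator $\hat\beta^o$ is least squares on $S$. Let
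$$\eta_\lambda(x)=\arg\min_v\{(v-x)^2/2+p_\lambda(v)\},$$
applied to vectors coordinatewise, and put
$$s_{\rm pen}=\sup_{\lambda\ge\lambda_{\rm end}}\frac{\sigma^2+\|\eta_\lambda(\beta)-\beta\|^2}{\lambda^2}.$$

Let $r=y-X\beta^{\rm head}$ and $\mathcal I=(\beta^{\rm head},y,r,X^\top r)$. A *degree-$D$ estimator* has coordinates that are polynomials of degree at most $D$ in $X$, with coefficients that are arbitrary measurable functions of $\mathcal I$. This class contains all degree-$D$ polynomials in $(X,y)$. Its members are also told the head, and may rank or screen the remaining marginal correlations in any way.

Running times refer to real arithmetic with exact sampling. Algorithms may depend on the model parameters, including the magnitudes.

### 4.2 Assumptions

**Assumption 1.** The entries of $X$ are $N(0,1)$, those of $e$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

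**Assumption 2.** $s\le p/3$ and $s+\log p=o(T)$.

**Assumption 3.** $s=p^{\theta+o(1)}$ for a fixed $\theta\in(0,1)$. The ratios $b_1/b_s$ and $\|\beta\|/\sigma$, and the number of distinct magnitudes, are at most $p^{o(1)}$. Moreover, $\sigma^2\le(1-\theta)s_*b_s^2/200$.

The restriction on distinct magnitudes is mild. Rounding to powers of $1+1/\log p$ enforces it and changes $s_*$ by a factor $1+o(1)$.

### 4.3 Main Results

**Theorem 1.** *Fix the penalty, $a$ and $\varepsilon\in(0,1]$. There is a constant $\zeta>0$ with the following property. Suppose that Assumptions 1 and 2 hold, that successive grid ratios are at least $1-\zeta$, and that*
$$6\sigma\sqrt{\frac{\log p}T}\le\lambda_{\rm end}\le\frac{b_s}{a+1},\qquad T\ge(2+\varepsilon)s_{\rm pen}\log(p/s).$$
*Then, with probability $1-O(p^{-2})$, the following hold simultaneously for all update orders.*

1. *Every level stops after $O(Tp^3)$ sweeps, and $\hat S=S$.*
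2. *If the sweeps at $\lambda_{\rm end}$ are continued, they converge to $\hat\beta^o$. Moreover, $\|\hat\beta^o-\beta\|_\infty\le3\sigma\sqrt{\log p/T}$.*

Theorem 1 concerns the solution that is actually computed. The next result compares $s_{\rm pen}$ with $s_*$. Write $|x-\eta_\lambda(x)|=\lambda\psi(|x|/\lambda)$.

**Proposition 1.** *We have $s_{\rm pen}\le C_a\max\{s_*,\sigma^2/\lambda_{\rm end}^2\}$, where*
$$C_a=2\int_0^\infty\frac{\psi(x)^2}x\,dx\le\begin{cases}1+2(a-1)/3&\text{for MCP},\\ 1+2\log2+(a-2)/3&\text{for SCAD}.\end{cases}$$

For the Lasso, $\psi(x)=\min(x,1)$ and the integral diverges. The gain thus comes from removing the bias of large coefficients.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold and that $2\le T\le(2-\varepsilon)s_*\log(p/s)$ for a fixed $\varepsilon\in(0,1)$. Put $\nu=\min\{\theta/4,\ \varepsilon^2(1-\theta)/300\}$. In the random placement model, every estimator $\tilde\beta$ of degree at most $p^{\nu/11}$ satisfies*
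$$E\|\tilde\beta-\beta\|^2\ge(1-o(1))\sum_{j\ge j_*}b_j^2.$$

To first order, these estimators do no better than setting the whole tail to zero. The next theorem concerns arbitrary algorithms.

**Theorem 3.** *Under the conditions of Theorem 2, put*
$$k=\lfloor sp^{-\nu}\rfloor,\quad M=\lceil p^{2\nu}\rceil,\quad d=kM,\quad n=T-1,\quad \tau=\frac{\sum_{j\ge j_*}b_j^2}{\sigma^2+\sum_{j\ge j_*}b_j^2}.\tag{2}$$
*Then $n\le dp^{-\nu+o(1)}$, $1-\tau\ge p^{-o(1)}$, and $M\le k$ for large $p$. Suppose that a polynomial-time procedure finds $S$ with probability $\pi_p$ in the random placement model. Then a randomized polynomial-time algorithm finds $U$ in model (1) with probability at least $\pi_p-o(1)$, for every $U$ of size $k$.*

When $k\ge\sqrt d$, the conjectured computational threshold for sparse principal components is the spectral one, $n\asymp d/\tau^2$. Theorem 3 yields hardness under the following version, which allows a polynomial gap.

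**Conjecture 1.** *Fix $c>0$. Let $\sqrt d\le k\le d^{1-c}$, $n\le d^{1-c}$ and $1-\tau\ge d^{-o(1)}$. No randomized polynomial-time algorithm finds a uniformly random $U$ in model (1) with probability bounded away from zero.*

Negative spike conjectures are usually stated for detection with random signs. This version concerns exact recovery of a nonnegative spike. We do not prove it, but Lemma 3 proves its low-degree analogue.

**Corollary 1.** *Suppose that Assumptions 1 and 3 hold, and fix $\varepsilon\in(0,1)$. Use $\lambda_{\rm end}=b_s/(a+1)$ and a sufficiently fine geometric grid.*

1. *If $T\ge(1+\varepsilon)T_*$, the conclusions of Theorem 1 hold for MCP with $a=1+\varepsilon/2$.*
2. *If $T\ge3T_*$, they hold for SCAD with $a=3.7$.*
3. *If $2\le T\le(1-\varepsilon)T_*$, the bound of Theorem 2 holds. Under Conjecture 1, no polynomial-time procedure finds $S$ in the random placement model with probability bounded away from zero.*

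In parts 1 and 2, all update orders have the same limit. In part 3, the conjecture rules out any efficient remedy, including reordering. Finally, we return to the panel.

**Corollary 2.** *Suppose that $N\le p$ and that the conditions of Theorem 1 hold uniformly over individuals. Suppose that distinct group coefficient vectors are more than $12\sigma\sqrt{\log p/T}$ apart in the $\ell_\infty$-distance. With probability $1-O(1/p)$, complete linkage applied to the limiting estimates and stopped at $K_0$ clusters returns the true groups, for all update orders.*

## 5 Examples

**Example 1 (equal magnitudes).** Let $s=p^{\theta+o(1)}$ and $b_j=b$, and let $R=sb^2/\sigma^2\to\infty$ with $R=p^{o(1)}$. Then $T_*\sim2s\log(p/s)$. Since $\psi\le1$, we have $s_{\rm pen}\le(1+o(1))s$ at $\lambda_{\rm end}=b/(a+1)$, so SCAD also attains the constant 2. The head is empty. Below the threshold, low-degree estimators therefore do no better than zero to first order, even with unrestricted use of $X^\top y$.

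The obstacle is computational. A placement differing from the truth in $j$ of its $s$ positions has at least the true likelihood with probability at most
$$\{1+jR/(2s)\}^{-T/2}\le(1+R/2)^{-jT/(2s)},$$
by the Bhattacharyya bound. There are at most $p^{2j}$ such placements. Exhaustive search thus succeeds once $T\ge5s\log p/\log(1+R/2)$, which is $o(T_*)$.

**Example 2 (geometric magnitudes).** Let $s=p^{\theta+o(1)}$ and $b_j=R^{-j/s}$, rounded as in Section 4.2. Here $R\to\infty$, $R=p^{o(1)}$ and $\sigma^2=sb_s^2/\log^2R$. Then
$$s_*\sim\frac s{2\log R},\qquad T_*\sim\frac{s\log(p/s)}{\log R}.$$
Thus $T_*/s$ can diverge arbitrarily slowly, whereas the Lasso needs $T/s$ of order $\log p$.

## 6 Conclusion

Under Assumptions 1 and 3, pathwise coordinate descent with a suitable MCP recovers the support just above $2s_*\log(p/s)$ periods, in every update order. The usual SCAD needs at most three times as many. The matching lower bound is unconditional for low-degree estimators, and rests on Conjecture 1 for general algorithms. It concerns the coefficients and their support, so groups may be distinguishable in shorter panels. The update order may still matter in small samples, on coarse grids, or for SCAD between $T_*$ and $3T_*$. Correlated covariates are not covered.

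## Supplementary Material

### A. Proofs of Theorem 1, Proposition 1 and the Corollaries

Put $m=T/(2L)$ and $A(v)=\|v_{S^c}\|_1$. Write $x_j$ for the columns of $X$. Let $\delta=C\sqrt{(s+\log p)/T}+p^{-1/2}$, with $C$ a large absolute constant. Under Assumption 2, $\delta\to0$.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold with probability $1-O(p^{-2})$.*

(a) *For all $w\in\mathbb R^p$ and $w_0\in\mathbb R$, with $\omega^2=w_0^2\sigma^2+\|w\|^2$,*
$$\frac{\|w_0e-Xw\|^2}{2T}\ge\Big(\frac12-\delta\Big)\omega^2-\frac{\omega A(w)}{\sqrt m}.$$
*If $A(w)=0$, the left side is also at most $(1/2+\delta)\omega^2$.*

(b) *$|\|x_j\|^2/T-1|\le\delta$ for all $j$.*

(c) *Both $\|\hat\beta^o-\beta\|_\infty$ and $\|X^\top(y-X\hat\beta^o)\|_\infty/T$ are at most $3\sigma\sqrt{\log p/T}$. Also, $\|\hat\beta^o-\beta\|\le\delta\sigma$.*

*Proof.* Let $Z$ be a standard Gaussian matrix, let $g,h$ be standard Gaussian vectors, and let $\phi$ be continuous. Gordon's (1985) comparison inequality gives
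$$E\min_{\|w\|=1}\{\|Zw\|+\phi(w)\}\ge E\|h\|+E\min_{\|w\|=1}\{g^\top w+\phi(w)\}.$$
Take $Z=(e/\sigma,-X)$ and $\phi=\sqrt{2L}\,A$. The minimum on the right is at least
$$-\Big\{\sum_{j\in S\cup\{0\}}g_j^2+\sum_{j\in S^c}(|g_j|-\sqrt{2L})_+^2\Big\}^{1/2}.$$
Since $E(|g_j|-\sqrt{2L})_+^2\le e^{-L}=s/p$, the right side is at least $\sqrt T-1-\sqrt{2s+1}$.

The minimum on the left is 1-Lipschitz in $Z$. Gaussian concentration and homogeneity therefore give
$$\|w_0e-Xw\|/\sqrt T\ge(1-\delta)\omega-A(w)/\sqrt m.$$
The lower bound in (a) follows from $(x-x')_+^2\ge x^2-2xx'$ for $x,x'\ge0$. The upper bound and (b) are the standard singular value bounds for $(e/\sigma,X_S)$ and for single columns.

Given $X$ satisfying these singular value bounds, each coordinate in (c) is centered Gaussian with standard deviation at most $(1+o(1))\sigma/\sqrt T$. A union bound gives the first two claims. The last follows from a $\chi^2_s$ tail bound. ∎

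**Proof of Theorem 1.** We work on the event of Lemma 1, on which the argument is deterministic. Define
$$\omega(v)^2=\sigma^2+\|v-\beta\|^2,\qquad \bar F_\lambda(v)=\omega(v)^2/2+P_\lambda(v),\qquad v^\lambda=\eta_\lambda(\beta).$$
Define $c\in(0,1/4)$ by $1-2c=(1+\varepsilon/2)^{-1/2}$. The condition on $T$ gives
$$\omega(v^\lambda)\le(1-2c)\sqrt m\,\lambda\qquad\text{for all }\lambda\ge\lambda_{\rm end}.\tag{3}$$
Taking $\lambda=b_1$ shows that $m\ge1$. Let $\mathcal B_\lambda$ be the closed ball of radius $c\sqrt m\lambda/2$ about $v^\lambda$. On this ball, $\omega(v)\le(1-c)\sqrt m\lambda$.

*Step 1: a barrier.* The function $\bar F_\lambda$ is separable and $(1-\gamma)$-strongly convex, with minimizer $v^\lambda$. Using $p_\lambda(x)\ge\lambda|x|-\gamma x^2/2$ outside $S$, we obtain
$$\bar F_\lambda(v)-\bar F_\lambda(v^\lambda)\ge\tfrac{1-\gamma}2\|v-v^\lambda\|^2+\lambda A(v).$$
Lemma 1(a) then gives, for $v\in\mathcal B_\lambda$,
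$$F_\lambda(v)-F_\lambda(v^\lambda)\ge\tfrac{1-\gamma}2\|v-v^\lambda\|^2+c\lambda A(v)-2\delta m\lambda^2.\tag{4}$$

*Step 2: the end of a level.* Suppose that level $\lambda$ stops at $v\in\mathcal B_\lambda$. Each coordinate is stationary just after its update. By Lemma 1(b), the rest of the last sweep changes the corresponding partial derivative of the loss by at most $2\lambda/p$. Hence some $g\in\partial F_\lambda(v)$ has $\|g\|\le2\lambda/\sqrt p$.

Put $w=v-v^\lambda$. Convexity of $P_\lambda+\gamma\|\cdot\|^2/2$, and Lemma 1(a) with $w_0=0$, give
$$F_\lambda(v)-F_\lambda(v^\lambda)\le g^\top w-\frac{\|Xw\|^2}{2T}+\frac\gamma2\|w\|^2\le\delta m\lambda^2+\frac c2\lambda A(v).$$
Comparing with (4), we find $\frac{1-\gamma}2\|w\|^2+\frac c2\lambda A(v)\le3\delta m\lambda^2$. Therefore
$$\|v-v^\lambda\|^2\le\frac{6\delta}{1-\gamma}m\lambda^2,\qquad F_\lambda(v)-F_\lambda(v^\lambda)\le4\delta m\lambda^2.\tag{5}$$

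*Step 3: the next level.* Let $v$ satisfy (5), and let the next level be $\lambda'\in[(1-\zeta)\lambda,\lambda]$, with $\zeta\le1/2$. The function $q=p_{\lambda'}-p_\lambda$ takes values in $[-2a\zeta\lambda^2,0]$. We bound $q(v_j)-q(v_j^{\lambda'})$ in three cases.

- If $|\beta_j|\le\lambda'$, then $v_j^{\lambda'}=0$ and the difference is nonpositive.
- If $|\beta_j|\ge a\lambda$, then $v_j^{\lambda'}=v_j^\lambda=\beta_j$. The difference is at most $p_\lambda(\beta_j)-p_\lambda(v_j)\le\gamma(v_j-v_j^\lambda)^2/2$.
- Otherwise the difference is at most $2a\zeta\lambda^2$. By (3) at level $a\lambda$, there are at most $4a^2m$ such indices.

The sum of these differences is thus at most $(8a^3\zeta+O(\delta))m\lambda^2$. Next, (5), Lemma 1(a) and $\bar F_\lambda(v^\lambda)\le\bar F_\lambda(v^{\lambda'})$ give $F_\lambda(v)-F_\lambda(v^{\lambda'})\le6\delta m\lambda^2$. Adding the two bounds,
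$$F_{\lambda'}(v)-F_{\lambda'}(v^{\lambda'})\le(8a^3\zeta+O(\delta))m\lambda^2.$$
The same three cases, with $v^\lambda$ in place of $v$, give
$$\tfrac{1-\gamma}2\|v^\lambda-v^{\lambda'}\|^2\le\bar F_{\lambda'}(v^\lambda)-\bar F_{\lambda'}(v^{\lambda'})\le8a^3\zeta m\lambda^2.$$
Choose $\zeta$ small in terms of $a$, $\gamma$ and $c$. For large $p$, the point $v$ then lies inside $\mathcal B_{\lambda'}$. By (4), $F_{\lambda'}(v)$ is smaller than every value of $F_{\lambda'}$ on the boundary of that ball.

By Lemma 1(b), $F_{\lambda'}$ is $(1-\gamma-\delta)$-strongly convex in each coordinate. It is therefore nonincreasing along the segment traced by each update. The iterates cannot cross the boundary, whatever the order.

A sweep that does not stop lowers $F_{\lambda'}$ by at least $(1-\gamma)\lambda'^2/(4p^3)$. By (4), the total decrease is $O(m\lambda'^2)$. The level thus stops after $O(Tp^3)$ sweeps, and Step 2 restores (5).

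To start the induction, extend the grid upward beyond $b_1$. The added levels leave $v=0$ unchanged, and (5) is trivial at the first of them.

*Step 4: the last level.* Let $\lambda=\lambda_{\rm end}$, so that $v^\lambda=\beta$. By Lemma 1(c), $|\hat\beta^o_j|>a\lambda$ on $S$. The gradient of the loss at $\hat\beta^o$ vanishes on $S$ and is at most $\lambda/2$ in absolute value elsewhere.

For $v\in\mathcal B_\lambda$, put $w=v-\hat\beta^o$. Since $\sigma\le\sqrt m\lambda$ by (3), we have $\|w\|\le\sqrt m\lambda/4$ for large $p$. Every $g_0\in\partial P_\lambda(v)$ satisfies $g_0^\top w\ge\lambda A(w)-\gamma\|w\|^2$. Hence every $g\in\partial F_\lambda(v)$ satisfies
$$g^\top w\ge\frac{\|Xw\|^2}T+\frac\lambda2A(w)-\gamma\|w\|^2\ge(1-\gamma-2\delta)\|w\|^2.$$
Thus $\|v-\hat\beta^o\|\le2\|g\|/(1-\gamma)$. At stopping this is $O(\lambda/\sqrt p)$, so $\hat S=S$.

If the sweeps continue, their squared changes are summable. The subgradients constructed in Step 2 then tend to zero, and $v\to\hat\beta^o$. ∎

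**Proof of Proposition 1.** For MCP, $\psi(x)=\min\{x,(a-x)_+/(a-1)\}$. For SCAD, $\psi(x)=\min\{x,1,(a-x)_+/(a-2)\}$. In both cases $\psi(x)^2/x^2=\mu([x,\infty))$ for a probability measure $\mu$ on $[1,a]$.

Let $\bar s=\max\{s_*,\sigma^2/\lambda_{\rm end}^2\}$. For every $\lambda\ge\lambda_{\rm end}$ we have $\sigma^2+\sum_{b_j\le\lambda}b_j^2\le\bar s\lambda^2$. Therefore
$$\sigma^2+\lambda^2\sum_j\psi(b_j/\lambda)^2=\int\Big(\sigma^2+\sum_{b_j\le x\lambda}b_j^2\Big)\mu(dx)\le\bar s\lambda^2\int x^2\mu(dx)=C_a\bar s\lambda^2.$$
To bound $C_a$, use $1/x\le1$ for MCP and $1/x\le1/2$ for SCAD on the decreasing piece of $\psi$. ∎

**Proof of Corollary 1.** Assumption 3 gives $s(b_s/b_1)^2\le s_*\le s+s_*/200$. Hence
$$s_*=sp^{o(1)}.\tag{6}$$
Each interval $[x,2x]$ with $x\ge b_s$ contains at most $4s_*$ of the $b_j$. Thus $s=o(s_*\log p)$, and Assumption 2 holds when $T\ge T_*$.

In parts 1 and 2, $\sigma^2/\lambda_{\rm end}^2\le s_*$. The constant $C_a$ is at most $1+\varepsilon/3$ and $2.96$, respectively. Proposition 1 then gives the condition on $T$ in Theorem 1. Also, $36\sigma^2\log p/T$ is at most $(0.09+o(1))b_s^2$ and $(0.03+o(1))b_s^2$, respectively, and so is below $\lambda_{\rm end}^2$. Part 3 follows from Theorems 2 and 3. ∎

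**Proof of Corollary 2.** Apply Theorem 1 and a union bound. Distances within groups are at most $6\sigma\sqrt{\log p/T}$, and distances between groups are larger. Complete linkage therefore completes every group before it joins two groups. ∎

### B. Embedding the Spiked Model in a Regression

Assume the conditions of Theorem 2 and use the parameters (2). The claims about $n$, $\tau$ and $M$ in Theorem 3 follow from (6), Assumption 3 and $\nu\le\theta/4$. Let $E_*$ denote expectation in the random placement model.

Gaussian splitting and rejection sampling are standard devices in average-case reductions; see Brennan and Bresler (2020). Here we apply them within narrow bins of the marginal correlations.

**Lemma 2.** *There is a polynomial-time map $W\mapsto(X,y)$ that uses independent randomness $\mathcal R$ and has the following properties. When $W$ follows (1), there are a vector $\beta$ determined by $(\mathcal R,U)$, an event $\mathcal G_0$ determined by $\mathcal R$, and an event $\mathcal G_1\subset\mathcal G_0$ such that, uniformly in $U$:*

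(a) *$P(\mathcal G_0)\to1$, and $P(\mathcal G_0\setminus\mathcal G_1)\le\exp(-p^{\nu/3})$ for large $p$.*

(b) *$E[\phi(X,y,\beta)1_{\mathcal G_1}]\le(1+o(1))E_*\phi(X,y,\beta)$, uniformly over measurable $\phi\ge0$.*

(c) *On $\mathcal G_0$, given $\mathcal R$, the matrix $X$ is affine in $W$ and $\mathcal I$ is fixed. Moreover, $\mathcal R$ determines numbers $c_1,\dots,c_\ell>0$ and distinct positions $\pi(i,l)$, $i\le d$, $l\le\ell$, such that*
$$\beta_{\pi(i,l)}=c_l\xi_i,\qquad k\sum_lc_l^2=(1-o(1))\sum_{j\ge j_*}b_j^2.$$

*Proof.* The map first draws a genuine regression sample, with its columns not yet permuted, and then replaces some columns. The event $\mathcal G_0$ consists of the requirements imposed in Steps 2 and 3. If one of them fails, the map returns its own sample, randomly permuted.

*Step 1: conditioning on $r$.* Put
$$J=\{j_*,\dots,s\},\qquad \rho^2=\sigma^2+\sum_{j\in J}b_j^2,\qquad u=(b_j/\rho)_{j\in J}.$$
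Then $u_j^2\le1/s_*$ and $\|u\|^2=\tau\ge1/2$. We have $r\sim N(0,\rho^2I_T)$. Let $t=\|r\|/\rho$.

Express the tail columns and the $p-s$ null columns in an orthonormal basis that depends only on $r$ and begins with $r/\|r\|$. Gaussian conditioning shows that, given $r$, the following are independent:

- the first coordinates of the tail columns, $z\sim N(tu,I-uu^\top)$;
- their other coordinates, a matrix $\tilde X$ with $n$ independent $N(0,I-uu^\top)$ rows;
- the null columns, each $N(0,I_T)$.

*Step 2: choosing tail columns.* Put $\Delta=p^{-\nu/2}$ and $z_{\max}^2=(2-\varepsilon/4)L$. Call $j\in J$ *typical* if $|z_j|\le z_{\max}$. The *type* of a typical index consists of $u_j$ and the bin $[i\Delta,(i+1)\Delta)$, $i\in\mathbb Z$, that contains $z_j$.

We require $t^2\le(2-\varepsilon/2)s_*L$. Given this, $z_{\max}-tu_j\ge\varepsilon\sqrt L/12$. Each index is then atypical with probability at most $2e^{-\varepsilon^2L/288}\le2p^{-\nu}$. We also require that at most $sp^{-\nu/2}$ indices be atypical. Both requirements hold with probability tending to one.

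Within each type, form as many disjoint sets of $k$ indices as possible, in index order. Call these sets *slots* and number them $l=1,\dots,\ell$, so that $\ell\le2p^\nu$. Write $(u_{(l)},I_l)$ for the type of slot $l$. Let $H$ be the union of the slots and let $K=J\setminus H$.

There are at most $p^{\nu/2+o(1)}$ types, each leaving fewer than $k$ indices unused. By (6),
$$\|u_K\|^2\le|K|/s_*\le p^{-\nu/2+o(1)}.\tag{7}$$
In particular, $H$ is nonempty. Given $\tilde X_K$, the matrix $\tilde X_H$ has independent Gaussian rows, with
$$\text{mean matrix }hu_H^\top,\qquad\text{row covariance }I-\frac{u_Hu_H^\top}{1-\|u_K\|^2},\qquad h=-\frac{\tilde X_Ku_K}{1-\|u_K\|^2}.\tag{8}$$
We require $\|h\|^2\le s_*p^{-2\nu/5}$. The conditional mean of $\|h\|^2$ is at most $2n\|u_K\|^2$, so this holds with probability tending to one.

It remains to describe the law of $z_H$. Relative to the product law $N(tu,I)$, the vector $z$ has density
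$$(1-\tau)^{-1/2}\exp\Big\{-\frac{\Lambda^2}{2(1-\tau)}\Big\},\qquad\Lambda=u^\top(z-tu).$$
Condition on which indices are typical, on their types and on $z_K$. Under the product law, $z_H$ then has independent $N(tu_j,1)$ coordinates restricted to their bins. Call this law $Q$, and put $\Lambda_0=E_Q\Lambda$.

We require $|\Lambda_0|\le\log p$. Under the product law, Jensen's inequality shows that $\Lambda_0$ is sub-Gaussian with variance proxy at most 1. Under the true law, the requirement therefore fails with probability at most $2(1-\tau)^{-1/2}e^{-(\log p)^2/2}=o(1)$.

Let $V=\Lambda-\Lambda_0$. Hoeffding's inequalities give
$$E_Qe^{xV}\le e^{x^2\Delta^2/8},\qquad Q(|V|>\sqrt\Delta)\le2e^{-2/\Delta}.\tag{9}$$
The true conditional density of $z_H$ relative to $Q$ is proportional to
$$\exp\Big\{-\frac{2\Lambda_0V+V^2}{2(1-\tau)}\Big\}.$$
By (9) and $1-\tau\ge p^{-o(1)}$, the $Q$-mean of this expression is at most $1+o(1)$. The density is therefore at least $1-o(1)$ on $\{|V|\le\sqrt\Delta\}$.

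*Step 3: choosing null columns.* Let $Q_l$ be the following law on $\mathbb R^T$. The first coordinate is $N(tu_{(l)},1)$ restricted to $I_l$. The other coordinates are independent of it and have law $N(u_{(l)}h,I_n)$. Let $f_l$ be the density of $Q_l$ relative to $N(0,I_T)$, and put
$$B=p^\nu(p/s)^{1-\varepsilon/8}.$$

On $I_l$, the restricted normal density is at most $2/\Delta$, and the standard normal density is at least $(p/s)^{-1+\varepsilon/8}/3$. The first coordinate thus contributes at most a factor $6p^{-\nu/2}B$ to $f_l$. Under $Q_l$, the logarithm of the remaining factor is $N(\varsigma^2/2,\varsigma^2)$, where $\varsigma^2=u_{(l)}^2\|h\|^2\le p^{-2\nu/5}$. For large $p$, the event $f_l>B$ forces this logarithm to exceed 1. Hence
$$Q_l(f_l>B)\le\exp(-p^{2\nu/5}/8).\tag{10}$$

Independently give each null column $x$ at most one mark, choosing mark $l$ with probability $\min\{f_l(x),B\}/(\ell B)$. Given the marks, the null columns are independent. Those with mark $l$ have a law $Q_l'$ whose density is proportional to $\min(f_l,B)$. The normalizing constant is at most 1, so
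$$Q_l'\ge Q_l\quad\text{on }\{f_l\le B\}.\tag{11}$$

The expected number of columns with mark $l$ is at least
$$\frac{p-s}{2\ell B}\ge\frac18\,s\,p^{-2\nu}(p/s)^{\varepsilon/8}\ge2d$$
for large $p$, because $(p/s)^{\varepsilon/8}\ge p^{4\nu}$. Our last requirement is that each mark occur at least $d-k$ times. By Chernoff's bound, this holds with probability tending to one. Thus $P(\mathcal G_0)\to1$.

*Step 4: replacement.* For each $l$, delete the $k$ tail columns of slot $l$ and the first $d-k$ null columns with mark $l$. Define $w\in\mathbb R^\ell$ by
$$w_l=u_{(l)}\sqrt{\frac k{\tau(1-\|u_K\|^2)}}.$$
Then $\|w\|^2=(\tau-\|u_K\|^2)/\{\tau(1-\|u_K\|^2)\}\le1$.

For each column $W_i$ of $W$, take a fresh standard Gaussian $n\times\ell$ matrix $Z_i$ and form
$$W_iw^\top+Z_i(I_\ell-ww^\top)^{1/2}+h\,(u_{(1)},\dots,u_{(\ell)}).$$
Complete its $l$th column with a fresh first coordinate drawn from $N(tu_{(l)},1)$ restricted to $I_l$. Call the result column $(i,l)$, and assign it the coefficient $c_l\xi_i$, where $c_l=\rho u_{(l)}$. All retained columns keep their coefficients.

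Return to the original basis, keep the head columns and $y$, and permute all $p$ columns uniformly at random. The construction of $(X,y)$ does not use $U$. The first coordinates, and hence $X^\top r$, do not involve $W$. Together with (7), this proves (c).

*Step 5: comparison of laws.* Condition on everything drawn in Steps 1–3 except the values of the deleted columns. This includes the types and marks, and it determines $\mathcal G_0$.

The last $n$ rows of the inserted columns are independent and Gaussian, with covariance
$$I-(\tau/k)(\xi\otimes w)(\xi\otimes w)^\top.$$
For $i\in U$, the inserted columns therefore have exactly the law (8) in these rows. Their first coordinates are independent of these rows and have law $Q$. For $i\notin U$, the inserted columns have laws $Q_l$ and are independent of each other and of the rest.

The deleted columns have the same structure, with two differences. The law $Q$ is replaced by the true conditional law of $z_H$, and each $Q_l$ is replaced by $Q_l'$.

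Let $\mathcal G_1$ be the part of $\mathcal G_0$ on which the inserted columns with $i\in U$ give $|V|\le\sqrt\Delta$, and all those with $i\notin U$ satisfy $f_l\le B$. By Step 2 and (11), the law of the inserted columns on $\mathcal G_1$ is at most $1+o(1)$ times the law of the deleted columns. The final permutation removes the labels, which proves (b). Finally, (9), (10) and a union bound over at most $p$ columns give the second claim in (a). ∎

**Proof of Theorem 3.** Apply the regression procedure to the output of Lemma 2. By parts (a) and (b), with $\phi$ its conditional failure probability, it finds the support with probability at least $\pi_p-o(1)$. On $\mathcal G_0$, the set $U$ consists of those $i$ for which $\pi(i,1)$ is in the support. ∎

### C. Proof of Theorem 2

We use Theorem 2.2 of Schramm and Wein (2022). Let $Y=\Gamma+Z$, where $Z$ is standard Gaussian and independent of $\Gamma$. Let $x$ be a scalar function of $\Gamma$, and assume that all moments are finite. Then every polynomial $f$ of degree at most $D$ satisfies
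$$E(f(Y)-x)^2\ge Ex^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.\tag{12}$$
Here $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_j$ copies of each entry $\Gamma_j$.

**Lemma 3.** *Split $\{1,\dots,d\}$ into $k$ blocks of size $M\le k$. In model (1), let $U$ contain one uniform element of each block, independently. Put $R=\tau/(1-\tau)$. If $(D+1)^{10}R^2n\le d/2$, then for every $i$ and every polynomial $f$ of degree at most $D$,*
$$E(f(W)-\xi_i)^2\ge M^{-1}-2M^{-2}.$$

*Proof.* By symmetry, take $i=1$. In distribution, $W/\sqrt{1-\tau}=\Gamma+Z$, where the rows of $\Gamma$ are independent $N(0,R(I-\xi\xi^\top/k))$ given $\xi$. Almost surely $\Gamma$ determines $\xi$, so (12) applies.

For $\Theta\in\mathbb R^{n\times d}$ with columns $\Theta_i$,
$$\log Ee^{x\xi_1+\langle\Theta,\Gamma\rangle}=\frac R2\|\Theta\|_F^2+\log E\exp\Big\{x\xi_1-\frac R{2k}\sum_{i,i'}\xi_i\xi_{i'}\Theta_i^\top\Theta_{i'}\Big\}.$$
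The derivative in $x$ at zero has Taylor series $\sum_\alpha\kappa_\alpha\Theta^\alpha/\alpha!$. Only even degrees occur, and the constant term is $1/M$. The term of degree $2q$ is
$$\frac1{q!}\Big(-\frac R{2k}\Big)^q\sum_{\mathbf i\in\{1,\dots,d\}^{2q}}\chi(\mathbf i)\prod_{j=1}^q\Theta_{i_{2j-1}}^\top\Theta_{i_{2j}},$$
where $\chi(\mathbf i)$ is the joint cumulant of $\xi_1,\ \xi_{i_1}\xi_{i_2},\dots,\xi_{i_{2q-1}}\xi_{i_{2q}}$.

The sum $\sum_{|\alpha|=2q}\kappa_\alpha^2/\alpha!$ equals $(2q)!$ times the squared norm of the symmetric coefficient tensor of this term. Symmetrization does not increase the norm, and $\binom{2q}q\le4^q$. Thus
$$\sum_{|\alpha|=2q}\frac{\kappa_\alpha^2}{\alpha!}\le\Big(\frac{R^2n}{k^2}\Big)^q\sum_{\mathbf i}\chi(\mathbf i)^2.\tag{13}$$

Suppose that $1,i_1,\dots,i_{2q}$ contain $v$ distinct indices and meet $g+1$ blocks. Then $g+1\le v\le2q+1$. View the $q$ pairs as edges between these blocks. If this graph is disconnected, independence gives $\chi(\mathbf i)=0$. We may therefore assume $g\le q$.

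A moment involving $j$ distinct indices is $0$ or $M^{-j}$. The formula for cumulants in terms of moments then gives
$$|\chi(\mathbf i)|\le(q+1)^{q+1}M^{-v}.$$
There are at most $k^g\{(q+1)M\}^{v-1}v^{2q}$ sequences with given $(g,v)$. Also,
$$k^gM^{-v-1}\le M^{-2}(k/M)^g\le M^{-2}(k/M)^q.$$
Summing over $(g,v)$, we obtain for $1\le q\le D/2$
$$\sum_{\mathbf i}\chi(\mathbf i)^2\le M^{-2}(k/M)^q(2q+1)^{6q+4}\le M^{-2}\{(D+1)^{10}k/M\}^q.$$
So (13) is at most $M^{-2}2^{-q}$. The sum in (12) is at most $2M^{-2}$, and $E\xi_1^2=M^{-1}$. ∎

**Proof of Theorem 2.** Let $D=\lfloor p^{\nu/11}\rfloor$. Since $R\le p^{o(1)}$ and $n/d\le p^{-\nu+o(1)}$, Lemma 3 applies for large $p$. Draw $U$ as in that lemma and apply the map of Lemma 2.

By Lemma 2(a) and Markov's inequality, with probability $1-o(1)$ the randomness $\mathcal R$ lies in $\mathcal G_0$ and satisfies
$$P(\mathcal G_1^c\mid\mathcal R)\le\exp(-p^{\nu/3}/2).$$
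Fix such an $\mathcal R$. By Lemma 2(c), each coordinate of $\tilde\beta$ is a polynomial of degree at most $D$ in $W$. Put $g_{il}=\tilde\beta_{\pi(i,l)}-c_l\xi_i$. Lemma 3 gives
$$Eg_{il}^2\ge c_l^2(M^{-1}-2M^{-2}).$$

We must check that this error is not concentrated on $\mathcal G_1^c$. Represent $W$ as $Z-(1-\sqrt{1-\tau})Z\xi\xi^\top/k$, with $Z$ standard Gaussian. Then $g_{il}$ has degree at most $D$ in $Z$ and at most $2D$ in $\xi$.

Hypercontractivity (O'Donnell, 2014, Chapters 9–11) gives $\|f\|_4^2\le3^j\|f\|_2^2$ for a Gaussian polynomial of degree $j$. It gives $\|f\|_4^2\le(3\sqrt M)^j\|f\|_2^2$ for a function of degree $j$ in independent variables that are uniform on $M$ points. Apply the first bound for fixed $\xi$, and then the triangle inequality and the second bound to the Hermite coefficients. This yields
$$\|g_{il}\|_4^2\le(27M)^D\|g_{il}\|_2^2.$$
By the Cauchy–Schwarz inequality,
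$$E[g_{il}^21_{\mathcal G_1^c}]\le(27M)^D\exp(-p^{\nu/3}/4)\,Eg_{il}^2=o(1)\,Eg_{il}^2.$$
Summing over $i$ and $l$, and using $d/M=k$,
$$E[\|\tilde\beta-\beta\|^21_{\mathcal G_1}\mid\mathcal R]\ge(1-o(1))\,k\sum_lc_l^2=(1-o(1))\sum_{j\ge j_*}b_j^2.$$
Average over $\mathcal R$ and apply Lemma 2(b) with $\phi=\|\tilde\beta-\beta\|^2$. ∎
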